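# How Much Curvature Can Variational Inference Afford? A Query-Complexity Answer

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box Gaussian variational inference (VI) is routinely applied to posteriors with unbounded curvature, such as Poisson regression, but its global convergence theory assumes a bounded Hessian. We determine the cost of removing this assumption. Let the potential $V$ be $\mu$-strongly convex with $\nabla^2V\preceq (H_0+H_1(V-\min V))I$. In high dimension, the query complexity of finding the best Gaussian approximation is
$$\exp\!\big(H_1/(8\mu)\big)$$
up to polynomial factors, for both the full-covariance and the mean-field family. The lower bound holds for all randomized algorithms with derivatives of every order. It is attained by proximal stochastic gradient descent with a branching gradient estimator. Affine growth of the curvature is an exact threshold. If the Hessian is bounded in terms of $V^\alpha$, the complexity is polynomial for every fixed $\alpha<1$ and exponential in the dimension for every $\alpha>1$.

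## 1 Introduction

Gaussian VI approximates a target $\pi\propto e^{-V}$ on $\mathbb R^d$ by the Gaussian $q$ that minimizes $\mathrm{KL}(q\|\pi)$. Its black-box form only evaluates $V$ and $\nabla V$, which has made it a standard tool of probabilistic programming (Titsias and Lázaro-Gredilla, 2014; Kucukelbir et al., 2017).

When $\mu I\preceq\nabla^2V\preceq \beta I$, polynomially many evaluations suffice (Lambert et al., 2022; Diao et al., 2023; Domke et al., 2023; Kim et al., 2023, 2026). The upper bound on the Hessian is restrictive. It fails for Poisson regression and for discretized log-Gaussian Cox processes, although both have strongly log-concave posteriors under a Gaussian prior. For minimizing $V$ this hardly matters, since a descent method stays in a sublevel set where the curvature is bounded. The VI objective integrates $V$ over the whole space, so the same argument does not apply. We therefore ask:

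*How fast may the curvature of a strongly log-concave target grow before black-box Gaussian VI becomes intractable?*

Writing $\rho=H_1/\mu$, we answer this question with the following contributions.

1. We prove that every algorithm needs $\Omega(e^{\rho/8}/\rho)$ queries on $(H_0,H_1)$-smooth targets in dimension $d\ge\rho^3$. The exponent $1/8$ already appears when $d/\rho\to\infty$ (Theorem 1).

2. We give an algorithm that uses $e^{\rho/8}$ queries, up to polynomial factors. We also prove global convergence with the usual reparameterization estimator, with $e^\rho$ in place of $e^{\rho/8}$ (Theorem 2).

3. We show that curvature bounds of the form $H_0+H_1V^\alpha$ undergo a transition at $\alpha=1$, from polynomial complexity to complexity exponential in $d$ (Theorem 3).

## 2 Related Works

**Convergence of Gaussian VI.** Challis and Barber (2013) and Domke (2020) showed that convexity of $V$ passes to the variational objective. Domke also proved that smoothness passes to its energy term, and proposed the proximal treatment of the entropy that we use. Global rates were obtained in the Bures–Wasserstein geometry by Lambert et al. (2022) and Diao et al. (2023), and in parameter space by Domke et al. (2023) and Kim et al. (2023). Later work sharpens the rates (Kim et al., 2025, 2026), treats last iterates (Vaidyan et al., 2026), and studies acceleration and its limits (Park et al., 2026). These guarantees depend on a global Hessian bound. The analysis of Xu and Campbell (2022) allows more general targets, but is local and asymptotic in the sample size.

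**Generalized smoothness.** Zhang et al. (2020) let the curvature grow with the gradient norm. Alimisis et al. (2025) let it grow with the suboptimality, called this $(H_0,H_1)$-smoothness, and proved closure under finite sums and affine maps. Related conditions appear in Vaswani and Babanezhad (2025) and, with a general exponent, in Liu et al. (2025). Convex minimization under $(H_0,H_1)$-smoothness has polynomial complexity (Alimisis et al., 2025; Lobanov, 2026). Our confinement of the iterates to a sublevel set follows the stopping-time approach of Li et al. (2023).

**Sampling and rare events.** Log-concave distributions can be sampled in polynomial time without smoothness (Lovász and Vempala, 2006). Our estimator is a splitting scheme, an idea that goes back to Kahn and Harris (1951). Its analysis combines the semigroup argument of Gross (1975) with the exponential weights of Davies (1987). The constant $1/8$ was found earlier for a different problem, sampling Lipschitz tilts of a Gaussian (arXiv:2612.35381). Appendix A discusses the connection.

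## 3 The $(H_0,H_1)$-Smoothness Condition in Variational Inference

A one-dimensional example shows what to expect. Let
$$V(x)=x^2/2+e^{a(x-t)},$$
so that $1\le V''\le1+a^2V$. The second term is a steep wall at $x=t$, and its mean under $\mathcal N(0,1)$ is $e^{a^2/2-at}$. Three features matter.

1. The wall affects the VI objective as soon as $t\le a/2$.
2. At $t=a/2$, the Gaussian mass beyond the wall is at most $e^{-a^2/8}$.
3. At $t=a/2$, a one-sample estimate of the wall's mean has second moment $e^{a^2}$.

In one dimension, an algorithm can simply inspect the point $t$. In high dimension it must first find the direction of the wall. We will see that the second feature gives the true cost.

From now on we rescale space so that $\mu=1$. This divides $H_0$ and $H_1$ by $\mu$.

**Definition 1.** For $H_0\ge1$ and $H_1\ge0$, let $\mathcal V_d(H_0,H_1)$ be the class of $C^2$ functions $V:\mathbb R^d\to[0,\infty)$ with $V(0)\le d$ and
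$$I\preceq\nabla^2V(x)\preceq\big(H_0+H_1V(x)\big)I\qquad\text{for all }x. \tag{1}$$

The normalization amounts to knowing a rough minimizer. Suppose that $I\preceq\nabla^2f\preceq(H_0+H_1(f-f^*))I$ and $f(x_0)-f^*\le d$, where $f^*=\min f$. Then $V(x)=f(x_0+x)-f(x_0)+d$ belongs to $\mathcal V_d(H_0,H_1)$.

### 3.1 Models with an Exponential Link

**Proposition 1.** Let $y_i\ge0$ and $\|a_i\|\le r$. Put $\ell_i(v)=e^v-y_iv-\inf_{v'}(e^{v'}-y_iv')$. The Poisson regression potential $f(x)=\|x\|^2/2+\sum_i\ell_i(\langle a_i,x\rangle)$ satisfies $I\preceq\nabla^2f\preceq(H_0+H_1(f-f^*))I$ with
$$H_1=2r^2,\qquad H_0=1+2r^2\Big(f^*+\sum_iy_i\Big).$$

Thus $H_1$ is governed by the prior variance of the linear predictors. It does not grow with the number of observations.

### 3.2 The Energy Inherits the Condition

Let $z\sim\gamma=\mathcal N(0,I_d)$. For $w=(m,C)$, put $\|w\|^2=\|m\|^2+\|C\|_{\rm F}^2$ and define the energy
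$$\mathcal E(w)=\mathbb E\,V(m+Cz).$$
The energy averages affine images of $V$. These affine maps have unbounded norms, so closure under finite sums is not enough to control it. Gaussian integration by parts gives the following bound.

**Proposition 2.** Let $V\in\mathcal V_d(H_0,H_1)$, $\|C\|_{\rm op}\le s$ and $\rho=H_1s^2$. For every direction $v$,
$$\|v\|^2\le\nabla^2\mathcal E(w)[v,v]\le3(1+\rho)\big(H_0+H_1\mathcal E(w)\big)\|v\|^2 .$$

Both propositions are proved in Appendix C. By Proposition 2, the energy is well conditioned on its sublevel sets. The exponential cost will come from estimating its gradient.

## 4 Query Complexity under $(H_0,H_1)$-Smoothness

The upper bounds of this section are proved in Appendix D, and the lower bounds in Appendix E.

### 4.1 Notation and Assumptions

Let $\mathbb S$ be the space of symmetric matrices (full-covariance VI) or of diagonal matrices (mean-field VI). All results hold for both choices. For $C\in\mathbb S$ with $C\succ0$, let $q_w=\mathcal N(m,C^2)$. Up to an additive constant, $\mathrm{KL}(q_w\|\pi)$ equals
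$$F(w)=\mathcal E(w)-\log\det C .$$
We call $q_w$ *$\varepsilon$-optimal* if $F(w)\le\min F+\varepsilon$. For $s\in(0,1]$, let
$$\Theta_s=\{(m,C):C\in\mathbb S,\ 0\prec C\preceq sI\}.$$
The minimizer of $F$ always lies in $\Theta_1$ (Lemma 4). We write $\mathsf W_2$ for the 2-Wasserstein distance.

**Definition 2.** A query at $x$ returns $V(x)$ and $\nabla V(x)$. Let $Q^*(d,H_0,H_1,\varepsilon)$ be the least $Q$ for which some randomized algorithm, using at most $Q$ queries, returns an $\varepsilon$-optimal Gaussian with probability at least $2/3$ for every $V\in\mathcal V_d(H_0,H_1)$.

Our lower bounds remain valid if a query returns all derivatives of $V$ that exist at $x$.

### 4.2 Lower Bound for All Algorithms

We hide a wall in a random direction. A second, radial wall prevents the algorithm from detecting it by querying distant points.

**Theorem 1.** Let $\rho\ge600$ and $d\ge2500\rho$. Then
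$$Q^*(d,2,\rho,1)\ \ge\ \frac1{62\rho}\exp\Big(\frac\rho8-\frac{\rho^{3/2}}{\sqrt d}\Big).$$
In particular, $Q^*(d,2,\rho,1)\ge e^{\rho/8}/(170\rho)$ for $d\ge\rho^3$. The same bounds hold for returning a Gaussian within $\mathsf W_2$ distance $6/\sqrt d$ of a $1$-optimal one.

The hard potentials are $C^\infty$ and are minimized at the origin. Each hard target can be sampled exactly with at most three queries in expectation.

### 4.3 Convergence of Proximal SGD with a Branching Estimator

Fix $s\in(0,1]$ and set
$$\rho=H_1s^2,\quad c_0=\min\{s,(H_0+2H_1d)^{-1/2}\},\quad D=d\big(3+\log(1/c_0)\big),\quad L=H_0+H_1D .$$
Starting from $w_0=(0,c_0I)$, we iterate
$$w_{k+1}=\operatorname*{argmin}_{w=(m,C)\in\Theta_s}\Big\{\langle g_k,w\rangle+\frac{\|w-w_k\|^2}{2\eta}-\log\det C\Big\},\qquad \eta=\frac1{6(1+\rho)L}, \tag{2}$$
where $g_k$ is a mini-batch estimate of $\nabla\mathcal E(w_k)$. The update is explicit. Take a gradient step, then replace each eigenvalue $\lambda$ of the matrix part by $\min\{s,(\lambda+\sqrt{\lambda^2+4\eta})/2\}$.

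Let $\Pi$ be the orthogonal projection onto $\mathbb S$. The usual *reparameterization estimator* at $w$ is
$$\varphi(z)=\Big(\nabla V(m+Cz),\ \Pi\big(\nabla V(m+Cz)z^\top\big)\Big),\qquad z\sim\gamma .$$
To reduce its variance, we use the curvature bound (1) to decide where to spend queries. Put
$$G(z)=1+\frac{H_0+H_1V(m+Cz)}L,\qquad n=\lceil3(1+\rho)\rceil,\qquad h=\frac{\log3}n .$$

**Branching estimator.** A particle is a pair $(z,\omega)$.

1. Generation $0$ consists of one particle $(z,1)$, with $z\sim\gamma$.
2. In generations $0,\dots,n-1$, each particle $(z,\omega)$ independently has a $\mathrm{Poisson}(G(z)/\omega)$ number of children. Each child is $\big(e^{-h}z+\sqrt{1-e^{-2h}}\,z',\ G(z)\big)$, with a fresh $z'\sim\gamma$.
3. The output $\hat g$ is the sum of $\varphi(z)/\omega$ over generation $n$.

Each particle costs one query.

**Proposition 3.** Let $V\in\mathcal V_d(H_0,H_1)$, $w\in\Theta_s$ and $\mathcal E(w)\le D$. Put $\Gamma=(d+\rho)L(H_0+D)$. Both estimators have mean $\nabla\mathcal E(w)$, and
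$$\mathbb E\|\varphi(z)\|^2\le40\,e^{\rho}\,\Gamma,\qquad \mathbb E\|\hat g\|^2\le200\,n\,e^{\rho/8}\,\Gamma .$$
The branching estimator uses at most $3n$ queries in expectation.

**Theorem 2.** Let $V\in\mathcal V_d(H_0,H_1)$ and $\varepsilon\in(0,1]$, and put
$$\mathcal P=\frac{(d+\rho)L^2(H_0+D)}{\varepsilon}\log^2\frac{2D}\varepsilon .$$
With the horizon and batch size given in Appendix D.2, iteration (2) returns $w$ with $F(w)\le\min_{\Theta_s}F+\varepsilon$ with probability at least $4/5$. It uses at most

1. $O\big((1+\rho)^3e^{\rho/8}\,\mathcal P\big)$ queries with the branching estimator;
2. $O\big((1+\rho)\,e^{\rho}\,\mathcal P\big)$ queries with the reparameterization estimator.

The implied constants are universal.

For $s=1$ the output is $\varepsilon$-optimal. By strong convexity, its squared $\mathsf W_2$ distance to the optimal Gaussian is then at most $2\varepsilon$. If the optimal covariance is known to be at most $s^2I$, the exponent improves from $H_1/8$ to $H_1s^2/8$. Theorems 1 and 2 together identify the worst-case exponent.

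**Corollary 1.** Let $H_1\to\infty$ with $d/H_1\to\infty$, $H_0\ge2$, $\varepsilon\le1$ and $\log(dH_0/\varepsilon)=o(H_1)$. Then
$$\log Q^*(d,H_0,H_1,\varepsilon)=\big(\tfrac18+o(1)\big)H_1 .$$

### 4.4 Extension to Other Growth Exponents

Let $\mathcal V_d^\alpha(H_0,H_1)$ be the class of Definition 1 with $V(x)^\alpha$ in place of $V(x)$ on the right of (1).

**Theorem 3.**

1. If $0<\alpha<1$, then $\mathcal V_d^\alpha(H_0,H_1)\subseteq\mathcal V_d\big(H_0+H_1^{1/(1-\alpha)},1\big)$. Hence, for fixed $\alpha$, iteration (2) with the reparameterization estimator has complexity polynomial in $d,H_0,H_1$ and $1/\varepsilon$.
2. If $\alpha>1$, there are $H_\alpha,c_\alpha>0$ such that the following holds for all large $d$. Every algorithm that returns a $(10^{-5}d)$-optimal Gaussian with probability at least $2/3$ on $\mathcal V_d^\alpha(1,H_\alpha)$ needs at least $e^{c_\alpha d}$ queries.

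## 5 Conclusion, Limitations, and Future Work

Black-box Gaussian VI tolerates curvature that grows like any sublinear power of the potential. Linear growth costs a factor $e^{H_1/(8\mu)}$, and every superlinear power costs a factor exponential in the dimension.

We have not optimized the polynomial factors, and the algorithm needs $H_0$, $H_1$ and $\mu$ as inputs. Our results place the exponent of the ordinary reparameterization method between $1/8$ and $1$ without determining it. The lower bounds concern black-box access, so they do not apply to methods that integrate a particular likelihood in closed form. We have not evaluated the branching estimator empirically. Targets that are not log-concave remain to be studied.

# Appendix

## A Comparison to Gaussian Tilting

The preprint arXiv:2612.35381 studies exact sampling from the measure proportional to $e^f\gamma$, where $f$ is $a$-Lipschitz. It shows that the dimension-free query complexity is $e^{(1/8+o(1))a^2}$. We claim no priority for $1/8$ as a constant associated with log-Lipschitz functions on Gaussian space.

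In our problem, the log-Lipschitz function is the curvature bound $H_0+H_1V$ (Lemma 1). The target itself is strongly log-concave and easy to sample. Our lower bound therefore needs a convex construction that satisfies (1) with the right leading constant. It must also exclude outputs that avoid the wall by shrinking the covariance in every direction. Our upper bound needs gradient estimates along an optimization trajectory. We use no result of that preprint.

## B Useful Lemmas

Unless stated otherwise, expectations and norms $\|\cdot\|_p$ of functions are taken under $\gamma$. The Ornstein–Uhlenbeck semigroup is $P_t\psi(x)=\mathbb E\,\psi(e^{-t}x+\sqrt{1-e^{-2t}}z)$. Its generator $\mathcal L$ satisfies $\mathbb E[f\,\mathcal L\psi]=-\mathbb E\langle\nabla f,\nabla\psi\rangle$. We use four standard facts.

- **Log-Sobolev inequality** (Gross, 1975): $\mathrm{KL}(\nu\|\gamma)\le\frac12\mathbb E_\nu\|\nabla\log(d\nu/d\gamma)\|^2$.
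- **Hypercontractivity** (Nelson, 1973): $\|P_t\psi\|_2\le\|\psi\|_{1+e^{-2t}}$.
- **Gaussian concentration:** $\mathbb Ee^{\lambda\|z\|}\le e^{\lambda\sqrt d+\lambda^2/2}$ for $\lambda\ge0$.
- **Spherical caps** (Ball, 1997, Lemma 2.2): if $u$ is uniform on the unit sphere, $x\ne0$ and $0\le\theta<1$, then $\Pr(\langle u,x\rangle\ge\theta\|x\|)\le e^{-d\theta^2/2}$.

A positive $C^1$ function $\psi$ is *$b$-log-Lipschitz* if $\|\nabla\log\psi\|\le b$.

Alimisis et al. (2025) prove a gradient bound of the following type with larger constants. The leading constant enters our exponent, so we give a direct proof.

**Lemma 1.** Let $V\in\mathcal V_d(H_0,H_1)$ and $U=H_0+H_1V$. Then $\|\nabla V\|^2\le2H_0V+H_1V^2\le2VU$, and $U$ is $\sqrt{H_1}$-log-Lipschitz.

*Proof.* Suppose $\nabla V(x)\ne0$, and let $f(t)=V(x-t\nabla V(x)/\|\nabla V(x)\|)$. By strong convexity, $f'$ is negative until it vanishes at some $t_0$. On $[0,t_0]$,
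$$(f'^2-2H_0f-H_1f^2)'=2f'(f''-H_0-H_1f)\ge0 .$$
The differentiated expression is nonpositive at $t_0$, and hence at $0$. This proves the gradient bound. It follows that $\|\nabla U\|^2\le H_1(2H_0H_1V+H_1^2V^2)\le H_1U^2$. ∎

In particular, $V$ and its first two derivatives grow at most exponentially. This justifies differentiation under Gaussian expectations and Gaussian integration by parts.

**Lemma 2.** Let $\psi$ be $b$-log-Lipschitz. Then:

(i) $\|\psi\|_p\le e^{(p-1)b^2/2}\,\mathbb E\psi$ for $p\ge1$.

(ii) $\mathbb E[\psi\|Az\|^2]\le(\|A\|_{\rm F}+b\|A\|_{\rm op})^2\,\mathbb E\psi$ for every matrix $A$.

(iii) $P_t\psi$ is $b$-log-Lipschitz, and $P_h(\psi^2)\le e^{2hb^2}(P_h\psi)^2$.

*Proof.* (i) This is Herbst's argument. For $\nu_p\propto\psi^p\gamma$, the log-Sobolev inequality gives $\frac d{dp}\log\|\psi\|_p=\mathrm{KL}(\nu_p\|\gamma)/p^2\le b^2/2$.

(ii) Let $X=\mathbb E[\psi\|Az\|^2]$. Integration by parts and Cauchy–Schwarz give
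$$X=\|A\|_{\rm F}^2\,\mathbb E\psi+\mathbb E\langle A\nabla\psi,Az\rangle\le\|A\|_{\rm F}^2\,\mathbb E\psi+b\|A\|_{\rm op}\sqrt{X\,\mathbb E\psi}.$$
Solving this quadratic inequality in $\sqrt X$ proves the claim.

(iii) We have $\|\nabla P_t\psi\|\le P_t\|\nabla\psi\|\le bP_t\psi$. For the second claim, apply (i) with $p=2$ to $z\mapsto\psi(e^{-h}x+\sqrt{1-e^{-2h}}z)$, which is $b\sqrt{2h}$-log-Lipschitz. ∎

The exponent $1/8$ in the upper bound comes from the next inequality.

**Lemma 3 (weighted hypercontractivity).** Let $G$ be $a$-log-Lipschitz, let $\psi$ be log-Lipschitz with any constant, and let $\tau=e^{-t}$ with $t>0$. Then
$$\mathbb E\big[(P_t\psi)^2G^{-\tau}\big]\le e^{\tau(1-\tau)a^2/2}\,(\mathbb EG)^{1-\tau}\,\mathbb E[\psi^2/G].$$
If moreover $G\ge1$ and $\mathbb EG\le2$, then
$$\mathbb E\big[(P_t\psi)^2/G\big]\le2e^{a^2/8}\,\mathbb E[\psi^2/G]. \tag{3}$$

*Proof.* Let $\beta=\tau/2$. For $r\in[0,t]$, define
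$$p=p(r)=\frac1{1-\beta e^r},\qquad f_r=G^{-\beta}P_r\psi,\qquad \Lambda(r)=\log\|f_r\|_{p(r)} .$$
Then $1<p\le2$, $p(t)=2$ and $p'=p(p-1)$.

The function $P_r\psi$, its reciprocal and its first two derivatives grow at most exponentially, locally uniformly in $r>0$. So $\Lambda$ is differentiable on $(0,t)$ and we may integrate by parts. It is continuous on $[0,t]$ by dominated convergence.

Let $\nu\propto f_r^p\gamma$, $v=\nabla\log f_r$ and $y=\beta\nabla\log G$. Then $\nabla\log P_r\psi=v+y$, $\nabla\log(d\nu/d\gamma)=pv$ and $\|y\|\le\beta a$. Differentiation gives
$$\Lambda'=\frac{p'}{p^2}\mathrm{KL}(\nu\|\gamma)+\mathbb E_\nu\frac{\mathcal LP_r\psi}{P_r\psi}.$$
By the log-Sobolev inequality, the first term is at most $\frac{p(p-1)}2\mathbb E_\nu\|v\|^2$. By integration by parts, the second equals $-\mathbb E_\nu\langle(p-1)v-y,\,v+y\rangle$. Therefore
$$\Lambda'\le\mathbb E_\nu\Big[(2-p)\Big(\langle v,y\rangle-\frac{p-1}2\|v\|^2\Big)+\|y\|^2\Big]\le\frac{p}{2(p-1)}\beta^2a^2=\frac{\beta a^2}2e^{-r}.$$
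The second inequality maximizes over $v$, using $p\le2$. Integrating over $[0,t]$ gives
$$\|f_t\|_2^2\le e^{\tau(1-\tau)a^2/2}\|f_0\|_{p(0)}^2 .$$
Since $1/p(0)=\frac12+\frac{1-\tau}2$, Hölder's inequality applied to $f_0=(\psi G^{-1/2})\,G^{(1-\tau)/2}$ yields $\|f_0\|_{p(0)}^2\le\mathbb E[\psi^2/G]\,(\mathbb EG)^{1-\tau}$. This proves the first claim. For (3), use $G^{-1}\le G^{-\tau}$ and $\tau(1-\tau)\le1/4$. ∎

## C Proofs for Section 3

**Proof of Proposition 1.** If $y_i>0$, then $\ell_i(v)=e^v-y_iv-y_i+y_i\log y_i$. The tangent inequality $e^v/2\ge y_i(1+v-\log(2y_i))$ gives $\ell_i(v)\ge e^v/2-y_i\log2$. Hence $\ell_i''(v)=e^v\le2\ell_i(v)+2y_i$, which also holds when $y_i=0$. Summing over $i$ gives $\nabla^2f\preceq(1+2r^2\sum_iy_i+2r^2f)I$. The lower bound follows from convexity of the $\ell_i$. ∎

**Proof of Proposition 2.** Write $v=(v_m,v_C)$ and $\delta=v_m+v_Cz$. Then
$$\nabla^2\mathcal E(w)[v,v]=\mathbb E\big[\delta^\top\nabla^2V(m+Cz)\,\delta\big]\ge\mathbb E\|\delta\|^2=\|v\|^2 .$$
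By Lemma 1, $U_w(z)=U(m+Cz)$ is $\sqrt\rho$-log-Lipschitz. By (1), Minkowski's inequality and Lemma 2(ii),
$$\nabla^2\mathcal E(w)[v,v]\le\mathbb E[U_w\|\delta\|^2]\le\big(\|v_m\|+(1+\sqrt\rho)\|v_C\|_{\rm F}\big)^2\,\mathbb EU_w\le3(1+\rho)\|v\|^2\,\mathbb EU_w .$$
Finally, $\mathbb EU_w=H_0+H_1\mathcal E(w)$. ∎

## D Proofs of the Upper Bounds

### D.1 Variance of the Estimators

**Proof of Proposition 3.** Differentiating under the expectation gives $\mathbb E\varphi=\nabla\mathcal E(w)$.

*An envelope for $\varphi$.* Let $b=\sqrt{1+\rho}$, $U_w(z)=U(m+Cz)$ and $\widetilde V(z)=H_0+V(m+Cz)$. By Lemma 1,
$$\|\varphi\|^2\le\Psi^2:=2\,\widetilde V\,U_w\,(1+\|z\|^2).$$
The same lemma gives $\|\nabla\widetilde V\|^2\le2H_0V+\rho V^2\le b^2\widetilde V^2$. So $\widetilde V$, $U_w$ and $1+\|z\|^2$ are log-Lipschitz with constants $b$, $\sqrt\rho$ and $1$, and $\Psi$ is $(3b/2)$-log-Lipschitz. Since $\mathcal E(w)\le D$, we have $\mathbb E\widetilde V\le H_0+D$ and $\mathbb EU_w\le L$.

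*Reparameterization estimator.* Apply Lemma 2(ii) to $\widetilde VU_w$, then Cauchy–Schwarz and Lemma 2(i):
$$\mathbb E\Psi^2\le2\big(1+(\sqrt d+2b)^2\big)\|\widetilde V\|_2\|U_w\|_2\le22\,e^{\rho+1/2}\,\Gamma\le40\,e^\rho\,\Gamma .$$

*Mean and cost of branching.* The function $G=1+U_w/L$ is $\sqrt\rho$-log-Lipschitz, with $G\ge1$ and $\mathbb EG\le2$.

Let $Y_k(z,\omega)$ be the total contribution to $\hat g$ of the descendants of a particle $(z,\omega)$ in generation $k$. Thus $Y_n=\varphi(z)/\omega$. For $k<n$, $Y_k$ is a compound Poisson sum with intensity $G(z)/\omega$. Its summands are distributed as $Y_{k+1}(z^+,G(z))$, where $z^+$ is one Ornstein–Uhlenbeck step of length $h$ from $z$. Backward induction gives
$$\mathbb EY_k(z,\omega)=\varphi_k(z)/\omega,\qquad\varphi_k:=P_{(n-k)h}\varphi .$$
Hence $\mathbb E\hat g=\mathbb E\varphi$.

The same induction shows that the sum of $G(z)/\omega$ over any generation has mean $\mathbb EG$. This is the expected size of the next generation. So the expected number of particles is at most $1+2n\le3n$.

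*Second moment of branching.* Let $T_k(z,\omega)=\omega\,\mathbb E\|Y_k(z,\omega)\|^2$. The second-moment formula for compound Poisson sums gives
$$T_k(z,\omega)=\frac{\|\varphi_k(z)\|^2}\omega+\mathbb E\,T_{k+1}(z^+,G(z)),\qquad T_n(z,\omega)=\frac{\|\varphi(z)\|^2}\omega .$$
Unrolling this recursion and using the invariance of $\gamma$ under $P_h$, we obtain
$$\mathbb E\|\hat g\|^2=\mathbb E\|\varphi_0\|^2+\sum_{k=1}^n\mathbb E\Big[\frac{P_h(\|\varphi_k\|^2)}G\Big]. \tag{4}$$
We bound each term using $\mathcal I=\mathbb E[\Psi^2/G]$. Since $U_w\le LG$, Lemma 2(ii) gives
$$\mathcal I\le2L\big(1+(\sqrt d+b)^2\big)(H_0+D)\le10\,\Gamma .$$

For the first term of (4), note that $e^{-2nh}=1/9$. Hypercontractivity, Hölder's inequality and Lemma 2(i) give
$$\mathbb E\|\varphi_0\|^2\le\|\Psi\|_{10/9}^2\le\mathcal I\,\|G\|_{5/4}\le2e^{\rho/8}\,\mathcal I .$$
For the other terms, use $\|\varphi_k\|\le P_{(n-k)h}\Psi$ and $e^{2h(3b/2)^2}\le9$. By Lemma 2(iii) and (3),
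$$\mathbb E\Big[\frac{P_h(\|\varphi_k\|^2)}G\Big]\le9\,\mathbb E\Big[\frac{(P_{(n-k+1)h}\Psi)^2}G\Big]\le18\,e^{\rho/8}\,\mathcal I .$$
Thus (4) is at most $20\,n\,e^{\rho/8}\,\mathcal I\le200\,n\,e^{\rho/8}\,\Gamma$. ∎

### D.2 Convergence of the Iteration

By Proposition 2, $F$ is $1$-strongly convex. It tends to infinity as $C$ becomes singular. It therefore has a unique minimizer, both globally and on each $\Theta_s$.

**Lemma 4.** The global minimizer of $F$ lies in $\Theta_1$. Moreover, $0\le\mathcal E\le F$ on $\Theta_s$, and $F(w_0)\le D-1$.

*Proof.* At the global minimizer, stationarity and integration by parts give $\Pi(\bar HC)=C^{-1}$, where $\bar H=\mathbb E\nabla^2V(m+Cz)\succeq I$. The matrix $C$ has an orthonormal basis of eigenvectors $e$ with $ee^\top\in\mathbb S$. If $Ce=ce$, pairing the identity with $ee^\top$ gives $c\,e^\top\bar He=1/c$. Hence $c\le1$.

The second claim holds because $V\ge0$ and $\det C\le1$.

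For the third, let $f(c)=\mathbb EV(cz)$. Then $f(0)\le d$ and
$$f'(c)=c\,\mathbb E\Delta V(cz)\le cd\,\big(H_0+H_1f(c)\big).$$
As long as $f\le2d$ and $c\le c_0$, this gives $f(c)\le d+c^2d(H_0+2H_1d)/2\le3d/2$. So $f$ cannot reach $2d$ on $[0,c_0]$. It follows that $F(w_0)\le2d+d\log(1/c_0)\le D-1$. ∎

Let $w^*$ minimize $F$ on $\Theta_s$, and write $F^*=F(w^*)$.

**Lemma 5.** Let $w^+$ be the update (2) from $w\in\Theta_s$ with $g=\nabla\mathcal E(w)+\xi$. If $F(w)+\eta\|\xi\|^2<D$, then
$$F(w^+)-F^*\le(1-\eta/4)\big(F(w)-F^*\big)+\tfrac32\eta\|\xi\|^2 .$$

*Proof.* The point $w^+$ minimizes over $\Theta_s$ the convex function
$$\widehat F(v)=\mathcal E(w)+\langle g,v-w\rangle+\frac{\|v-w\|^2}{2\eta}-\log\det C_v ,$$
where $C_v$ is the matrix part of $v$. Suppose that $v\in\Theta_s$ and $\mathcal E\le D$ on the segment $[w,v]$. Proposition 2 bounds the curvature of $\mathcal E$ on this segment by $1/(2\eta)$. Together with $-\langle\xi,v-w\rangle\le\eta\|\xi\|^2+\|v-w\|^2/(4\eta)$, this gives
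$$F(v)\le\widehat F(v)+\eta\|\xi\|^2. \tag{5}$$

By convexity, $\widehat F\le\widehat F(w)=F(w)$ on $[w,w^+]$. If $\mathcal E$ first reached $D$ at a point $v$ of this segment, then (5) would give $D\le F(v)\le F(w)+\eta\|\xi\|^2<D$. This is impossible, so (5) holds at $w^+$.

Now let $\theta=\eta/4$ and $v=w+\theta(w^*-w)$. Convexity of $\mathcal E$ and Young's inequality give
$$\widehat F(w^+)\le\widehat F(v)\le F(v)+\frac\eta2\|\xi\|^2+\frac{\theta^2}\eta\|w-w^*\|^2 .$$
Strong convexity gives
$$F(v)\le F(w)-\theta\big(F(w)-F^*\big)-\frac{\theta(1-\theta)}2\|w-w^*\|^2 .$$
Since $\theta^2/\eta=\theta/4\le\theta(1-\theta)/2$, the claim follows from (5). ∎

**Proof of Theorem 2.** Let $\sigma^2$ be the second-moment bound of Proposition 3 for the chosen estimator. Let $c\in\{1,3n\}$ be its bound on the expected number of queries. Choose the horizon and the batch size as
$$K=\Big\lceil\frac4\eta\log\frac{2D}\varepsilon\Big\rceil,\qquad S=\Big\lceil\frac{30K\eta\sigma^2}\varepsilon\Big\rceil .$$
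Each $g_k$ averages $S$ independent estimates. The algorithm returns $w_K$, and aborts if it would exceed $10KSc$ queries.

Consider first the process without aborting. Let $T$ be the first index with $\mathcal E(w_T)>D$, and put
$$\xi_k=g_k-\nabla\mathcal E(w_k),\qquad X=\tfrac32\eta\sum_{k<\min\{K,T\}}\|\xi_k\|^2 .$$
The event $\{k<T\}$ is determined before $g_k$ is drawn, and Proposition 3 applies on it. Hence $\mathbb EX\le\varepsilon/20$. Likewise, the iterations $k<\min\{K,T\}$ use at most $KSc$ queries in expectation. By Markov's inequality, with probability at least $4/5$ we have $X\le\varepsilon/2$ and these iterations stay within the budget.

On this event, we claim that for every $k\le K$ we have $T>k$ and
$$F(w_k)-F^*\le(1-\eta/4)^k\big(F(w_0)-F^*\big)+\tfrac32\eta\sum_{j<k}\|\xi_j\|^2 .$$
For $k=0$ this follows from Lemma 4. If it holds at $k<K$, then $F(w_k)+\eta\|\xi_k\|^2\le F(w_0)+X<D$. Lemma 5 gives the inequality at $k+1$. It follows that $\mathcal E(w_{k+1})\le F(w_0)+X<D$, so $T>k+1$.

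Thus the algorithm does not abort, and $F(w_K)-F^*\le e^{-K\eta/4}D+\varepsilon/2\le\varepsilon$. The query budget is
$$10KSc=O\Big(\frac{(1+\rho)L\,c\,\sigma^2}\varepsilon\log^2\frac{2D}\varepsilon\Big).$$
Substituting $c$ and $\sigma^2$ gives both bounds. ∎

**Proof of Theorem 3(1).** Let $v\ge0$. If $v^{1-\alpha}\ge H_1$, then $H_1v^\alpha\le v$. Otherwise $H_1v^\alpha\le H_1^{1/(1-\alpha)}$. This proves the inclusion. Now apply Theorem 2 with $s=\rho=1$. ∎

## E Lower Bounds

### E.1 A Hidden Convex Wall

Hiding a random direction from a local oracle is a classical technique (Nemirovski and Yudin, 1983). Here the wall must be joined to its mask while adding almost no curvature.

Fix $a\ge1$, and let $\delta=1/(32a^2)$. Choose a $C^\infty$ function $\chi$ on $[0,\infty)$ that equals $1$ on $[0,\delta]$, such that $\chi''$ is supported in $[\delta,2\delta]$, takes values in $[0,2/\delta]$, and has integral $1$. Then
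$$0\le\chi'\le1,\qquad\chi(r)-r\chi'(r)=1-\int_0^rv\chi''(v)\,dv\ge0,\qquad r^2\chi''(r)\le\frac1{4a^2}.$$
Also $\max\{1,r\}\le\chi(r)\le1+r$.

For a unit vector $u$ and parameters $t$ and $R\ge a$, define
$$A_u(x)=e^{a(\langle u,x\rangle-t)},\qquad B(x)=1+e^{a(\sqrt{a^2+\|x\|^2}-R)},\qquad N_u=B\,\chi(A_u/B).$$
The mask $B$ is minimized at $0$, and $B(0)\le2$. Put $t'=t-a^{-1}\log(32a^2)$, and assume $0<t'<R$.

**Lemma 6.** The function $N_u$ is $C^\infty$ and satisfies
$$\max\{A_u,B\}\le N_u\le A_u+B,\qquad\|\nabla N_u\|\le aN_u,\qquad0\preceq\nabla^2N_u\preceq(a^2+2)N_uI .$$
It equals $B$ near the origin. For fixed $x$ and uniform $u$, it equals $B$ near $x$ except with probability at most $e^{-dt'^2/(2R^2)}$.

*Proof.* The bounds on $N_u$ follow from those on $\chi$. Both $A_u$ and $B$ are convex and $a$-log-Lipschitz. The Hessian of $\sqrt{a^2+\|x\|^2}$ is at most $I/a$, so
$$\nabla^2A_u\preceq a^2A_uI,\qquad\nabla^2B\preceq(a^2+1)BI .$$
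Let $r=A_u/B$ and $v=\nabla\log A_u-\nabla\log B$. Differentiation gives
$$\nabla N_u=\chi'\,\nabla A_u+(\chi-r\chi')\,\nabla B,$$
$$\nabla^2N_u=\chi'\,\nabla^2A_u+(\chi-r\chi')\,\nabla^2B+B\,r^2\chi''\,vv^\top .$$
All coefficients are nonnegative, and $\chi'A_u+(\chi-r\chi')B=N_u$. Since $\|v\|\le2a$, the last term of the Hessian is at most $BI\preceq N_uI$. This proves the derivative bounds.

If $A_u(x)<\delta B(x)$, then $N_u=B$ near $x$. Otherwise, using $B(x)\ge e^{a(\|x\|-R)_+}$, we get
$$\langle u,x\rangle\ge t'+(\|x\|-R)_+\ge\frac{t'}R\|x\| .$$
The first inequality is impossible at $x=0$. For $x\ne0$, apply the spherical cap bound. ∎

For a Gaussian $q=\mathcal N(m,C^2)$ with $C\succeq0$, define
$$\Delta_u(q)=\sqrt{\langle u,m\rangle^2+(\|Cu\|-1)^2}.$$
This is the $\mathsf W_2$ distance from $\mathcal N(0,1)$ to the marginal of $q$ along $u$. In particular, it is $1$-Lipschitz in $q$ with respect to $\mathsf W_2$. Since $c^2-1-2\log c\ge(c-1)^2$, we also have
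$$\mathsf W_2(q,\gamma)^2=\|m\|^2+\|C-I\|_{\rm F}^2\le2\,\mathrm{KL}(q\|\gamma). \tag{6}$$

**Lemma 7.** Let $V_u=\|x\|^2/2+\Phi(N_u)$ for a fixed $C^2$ function $\Phi$. Let $r,\zeta>0$ satisfy $r^2\le d\zeta^2/3$. Suppose that, on every $V_u$, an algorithm makes at most $Q$ queries and with probability at least $2/3$ returns a Gaussian $q$ with
$$\mathsf W_2(q,\gamma)\le r\quad\text{and}\quad\Delta_u(q)>\zeta. \tag{7}$$
Then $Q\ge\frac13e^{dt'^2/(2R^2)}$.

*Proof.* Let $u$ be uniform. For any fixed $q$, the inequality $|\|Cu\|-1|\le\|(C-I)u\|$ gives $\mathbb E_u\Delta_u(q)^2\le\mathsf W_2(q,\gamma)^2/d$. By Markov's inequality, $q$ satisfies (7) with probability at most $1/3$.

Fix the algorithm's random seed, and run it for at most $Q$ queries on $\|x\|^2/2+\Phi(B)$. The queries and any output of this run do not depend on $u$. By Lemma 6, the run on $V_u$ is identical except with probability at most $Qe^{-dt'^2/(2R^2)}$. Averaging over the seed gives
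$$\tfrac23\le\tfrac13+Qe^{-dt'^2/(2R^2)}. \qquad ∎$$

For these potentials, the VI objective equals, up to an additive constant,
$$J_u(q)=\mathrm{KL}(q\|\gamma)+\mathbb E_q\Phi(N_u).$$
Both proofs below compare with $\mathcal N(-\lambda u,I)$, which belongs to both variational families.

### E.2 Proof of Theorem 1

Choose
$$a=\sqrt{\rho-2},\quad\zeta=\frac6{\sqrt d},\quad\lambda=\frac{\log(8\rho)}a+4\zeta a,\quad t=\frac a2-\lambda,\quad R=\sqrt d+2a .$$
The assumptions give $a\ge24$, $\zeta\le1/2$, $\lambda\le1$ and $0<t'<a/2$.

*Membership in the class.* Let
$$V_u=\frac{\|x\|^2}2+\frac{N_u-B(0)}{2\rho}.$$
By Lemma 6, $V_u\ge V_u(0)=0$ and
$$I\preceq\nabla^2V_u\preceq(1+N_u/2)I\preceq(2+\rho V_u)I .$$
Thus $V_u\in\mathcal V_d(2,\rho)$. Dropping an additive constant, we take $J_u(q)=\mathrm{KL}(q\|\gamma)+\mathbb E_qN_u/(2\rho)$.

*The optimal value is small.* Under $\mathcal N(-\lambda u,I)$, we have $\mathbb EA_u=e^{-a\lambda+a^2/2-at}=1$. Gaussian concentration gives
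$$\mathbb E(B-1)\le e^{a(a+\lambda+\sqrt d-R)+a^2/2}\le1 .$$
Hence $\min J_u\le\lambda^2/2+3/(2\rho)\le1$.

*Near-optimal Gaussians depend on $u$.* Let $q'$ be $1$-optimal, so that $J_u(q')\le2$. By (6), $\mathsf W_2(q',\gamma)\le2$.

Suppose that $\Delta_u(q')\le2\zeta$. The marginal of $q'$ along $u$ then has mean at least $-2\zeta$ and standard deviation at least $1-2\zeta$. Therefore
$$\mathbb E_{q'}A_u\ge\exp\Big(-2\zeta a+\frac{a^2(1-2\zeta)^2}2-at\Big)\ge e^{a\lambda-4\zeta a^2}=8\rho .$$
This gives $J_u(q')\ge4$, a contradiction. So $\Delta_u(q')>2\zeta$. Every Gaussian within $\mathsf W_2$ distance $\zeta$ of $q'$ therefore satisfies (7) with $r=3$. Since $d\zeta^2/3=12\ge9$, Lemma 7 applies.

*The exponent.* We have $t'=a/2-\ell/a$, where
$$\ell=\log(256\rho a^2)+4\zeta a^2\le2\log(16\rho)+24a^2/\sqrt d .$$
Using $(1+x)^{-2}\ge1-2x$, $t'\le a/2$ and $a\ge24$, we obtain
$$\frac{dt'^2}{2R^2}\ge\frac{t'^2}2-\frac{a^3}{2\sqrt d}\ge\frac{a^2}8-\frac\ell2-\frac{a^3}{2\sqrt d}\ge\frac\rho8-\frac14-\log(16\rho)-\frac{\rho^{3/2}}{\sqrt d}.$$
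The stated bounds follow because $48e^{1/4}<62$ and $62e<170$. ∎

*Sampling the hard targets.* Propose $z\sim\gamma$ and accept it with probability $e^{\|z\|^2/2-V_u(z)}\le1$. With probability at least $\frac12-e^{-a^2/2}$, we have $\langle u,z\rangle\le0$ and $\|z\|\le\sqrt d+a$. On this event $N_u(z)\le3$. The overall acceptance probability is therefore at least $(\frac12-e^{-a^2/2})e^{-3/(2\rho)}>\frac13$.

### E.3 Proof of Theorem 3(2)

Fix $\alpha>1$, let $d$ be large, and choose
$$a=1,\quad k=\frac2{\alpha-1},\quad\lambda=\frac{\sqrt d}{100},\quad t=\frac\lambda{2\sqrt\alpha},\quad R=\sqrt d+2\lambda+1 .$$
Let $y_1=4-e^{-t^2/k}\in(3,4)$. Define $\Phi(y)=(4-y)^{-k}$ for $y\le y_1$, and continue $\Phi$ beyond $y_1$ by its second-order Taylor polynomial at $y_1$. Then $\Phi$ is positive, increasing, convex and $C^2$. It satisfies
$$\Phi(3)=1,\qquad\Phi(y_1)=e^{t^2},\qquad\Phi''\le k(k+1)\Phi^\alpha .$$
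Let $V_u=\|x\|^2/2+\Phi(N_u)$.

*Membership in the class.* We have $V_u\ge0$ and $V_u(0)\le\Phi(2)\le1$. By Lemma 6, with $y=N_u(x)\ge1$,
$$I\preceq\nabla^2V_u(x)\preceq\big(1+y^2\Phi''(y)+3y\Phi'(y)\big)I .$$
On $[1,y_1]$ we have $\Phi'=(4-y)\Phi''/(k+1)$, and $\Phi''$ is constant afterwards. Hence $\Phi'\le3\Phi''$ on $[1,5]$, and there
$$y^2\Phi''+3y\Phi'\le70\,k(k+1)\,\Phi^\alpha .$$
For $y\ge5$ we have $y\le5(y-y_1)$. Both $(y-y_1)^2\Phi''$ and $(y-y_1)\Phi'$ are at most $2\Phi$, so there
$$y^2\Phi''+3y\Phi'\le80\,\Phi\le80\,\Phi^\alpha .$$
Thus $V_u\in\mathcal V_d^\alpha(1,H_\alpha)$ with $H_\alpha=80(k+1)^2$.

*The optimal value.* For $y\ge3$, the definition of $\Phi$ gives $\Phi(y)\le C_\alpha e^{\alpha t^2}y^2$, where $C_\alpha$ depends only on $\alpha$. Let $\Xi=\max\{A_u,B-1\}$, so that $N_u\le1+2\Xi$. If $N_u>3$, then $\Xi>1$ and $N_u\le3\Xi$. Since $\lambda\ge2$ and $\alpha t^2=\lambda^2/4$, we get everywhere
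$$\Phi(N_u)\le1+9C_\alpha e^{\lambda^2/4}\,\Xi^\lambda .$$
Under $\mathcal N(-\lambda u,I)$,
$$\mathbb EA_u^\lambda=e^{-\lambda t-\lambda^2/2},\qquad\mathbb E(B-1)^\lambda\le e^{\lambda(1+\lambda+\sqrt d-R)+\lambda^2/2}=e^{-\lambda^2/2}.$$
So $\min J_u\le\lambda^2/2+2$ for large $d$. Every $(10^{-5}d)$-optimal $q$ therefore has $J_u(q)\le10^{-4}d$. By (6), it satisfies $\mathsf W_2(q,\gamma)^2\le2\cdot10^{-4}d$.

*Near-optimal Gaussians depend on $u$.* Suppose that $\Delta_u(q)\le1/10$. For $X\sim q$ and large $t$,
$$\Pr\big(\langle u,X\rangle\ge t+2\big)\ge\Pr\Big(\mathcal N(0,1)\ge\frac{t+2.1}{0.9}\Big)\ge e^{-0.7t^2}.$$
On this event $N_u\ge e^2>4$, so $\Phi(N_u)\ge e^{t^2}$. Hence $J_u(q)\ge e^{0.3t^2}>10^{-4}d$ for large $d$, and $q$ is not $(10^{-5}d)$-optimal.

Every successful output thus satisfies (7) with $\zeta=1/10$ and $r^2=2\cdot10^{-4}d\le d\zeta^2/3$. Finally, $t'/R\to1/(204\sqrt\alpha)$ as $d\to\infty$. Lemma 7 gives $Q\ge e^{c_\alpha d}$ for some $c_\alpha>0$ and all large $d$. ∎
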